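\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{op}{Open Problem}

\begin{document}
\title[The maximum number of cycles in a connected multigraph]{The maximum number of cycles in a connected multigraph of average degree at least four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimal codewords of the cycle code of a graph are its cycles. Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen found, to within a factor $q$, the maximum number of cycles in a connected graph with $p$ vertices and $q$ edges, where multiple edges are allowed and loops are not. We find this maximum exactly whenever $p\ge3$ and $q\ge2p$. If $q=tp+r$ with $0\le r<p$, it equals $t^{p-r}(t+1)^r+p\binom t2+rt$. Apart from two small graphs, it is attained only by a cycle of length $p$ with nearly equal edge multiplicities. This answers two questions of those authors. We also find the maximum number of cycles in a loopless multigraph with $q\ge9$ edges, confirming a conjecture of Arman and Tsaturian.
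\end{abstract}

\maketitle

\section{Introduction}

A nonzero word of a binary linear code is \emph{minimal} if its support contains the support of no other nonzero codeword. Such words matter in decoding \cite{A} and in secret sharing \cite{AB}. We ask how many of them the cycle code of a graph can have.

Throughout, graphs are loopless and may have multiple edges, and two parallel edges form a cycle. A connected graph $G$ with $p$ vertices and $q$ edges has a cycle code of length $n=q$ and dimension $k=q-p+1$. The number of minimal codewords of this code is the number $c(G)$ of cycles of $G$. Its maximum over all such graphs is denoted by $M_g(n,k)$. The problem of maximizing $c(G)$ goes back to Entringer and Slater \cite{ES}.

The main theorem of Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite{AACST} gives upper and lower bounds on $M_g(n,k)$ whose ratio is $q$. This is enough to find its exponential growth at every rate. In this paper we close the gap for graphs of average degree at least $4$. Write $q=tp+r$ with $0\le r<p$, and put
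\begin{equation}\label{F}
F(p,q)=t^{p-r}(t+1)^r+p\binom t2+rt .
\end{equation}
We prove that a connected graph with $p\ge3$ and $q\ge2p$ has at most $F(p,q)$ cycles, and we list the graphs with exactly that many. In the language of codes,
$$M_g(n,k)=F(n-k+1,n)\qquad\text{for }\ n/2+1\le k\le n-2.$$
Neither $p$ nor $q$ is assumed to be large.

It follows that no $4$-regular graph has more than $2^p+p$ cycles, and that no connected graph with $tp$ edges has more than $t^p+p\binom t2$ cycles. These statements answer Open Problems 2 and 4 of \cite{AACST}. (The second statement needs connectedness, as six parallel edges and an isolated vertex show.) It also follows that the maximum number of cycles in a graph with $q\ge9$ edges is $F(\lfloor (q+1)/3\rfloor,q)$, as conjectured by Arman and Tsaturian \cite[Section 5]{ArT}.

\section{Known bounds on $M_g(n,k)$ and $c(G)$}

Let $G$ be connected, with $p$ vertices and $q$ edges. Counting all nonzero codewords gives $c(G)\le 2^{q-p+1}-1$. Aldred and Thomassen \cite{AT} proved that
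\begin{equation}\label{AT}
c(G)\le \tfrac{15}{16}\,2^{q-p+1}.
\end{equation}

Let $f(q,p)$ be the largest product of $p-1$ nonnegative integers with sum $q$. Theorems 2 and 3 of \cite{AACST} say that
$$f(q-1,p)\le M_g(q,q-p+1)\le q\,f(q-1,p).$$
Theorem 4 of that paper deduces that $c(G)\le2^{q-p}$ if $q>2p+3\log_2(3p)$. Exact values of $M_g(n,k)$ for $n\le15$ are given in \cite{AACST2}.

Arman and Tsaturian \cite{ArT} improved the upper bound to $\frac34\Delta f(q,p)$ for $q\ge3(p-1)$, where $\Delta$ is the maximum degree. They placed the maximum number of cycles in a graph with $q\ge3$ edges between $0.9\cdot3^{q/3}$ and $8.25\cdot3^{q/3}$. Their lower bounds, like those in \cite[Section 4]{AACST}, come from the balanced multicycles defined below.

Dvo\v r\'ak, Morrison, Noel, Norin and Postle \cite{DMNNP} bounded the number of paths from a vertex $x$ to any other given vertex by
$$2\sqrt{\deg x}\,\prod_{v\ne x}\max\{1,\tfrac12\deg v\}.$$
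They also obtained exponentially smaller bounds for graphs without multiple edges. When multiple edges are allowed, the general estimates above all leave at least a constant factor undetermined.

A continuous relative of our problem has been solved exactly. Lv, Gy\H ori, He, Salia, Tompkins and Zhu \cite{L} proved the following conjecture of Cox and Martin. If the edges of a complete graph have nonnegative weights with sum $1$, then the products of the weights along the cycles of one fixed length $\ell\ge3$ have sum at most $\ell^{-\ell}$. In particular, a graph with $tp$ edges has at most $t^p$ Hamiltonian cycles. We have to count the cycles of all lengths together.

Our proof borrows three ideas. Counting paths by deleting their first vertex is the method of \cite[Lemma 1]{AACST}. A multiplicative bound is carried through such an induction in \cite{DMNNP}. An edge of largest weight in an optimal configuration is the starting point in \cite{L}.

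\section{Cycle codes of graphs}

A {\bf multicycle} is obtained from a cycle of length $p\ge3$ by giving its edges positive multiplicities $m_1,\dots,m_p$. It has
$$m_1m_2\cdots m_p+\sum_i\binom{m_i}2$$
cycles. It is {\bf balanced} if any two multiplicities differ by at most $1$, and then it has $F(p,q)$ cycles.

Let $W$ be $K_4$ with the edges of one $4$-cycle doubled. Counting cycles by length gives
$$c(W)=4+16+24=F(4,10),\qquad c(K_5)=10+15+12=F(5,10).$$

\begin{thm}\label{main}
Let $G$ be a connected graph with $p\ge3$ vertices and $q\ge2p$ edges. Then
$$c(G)\le F(p,q).$$
Equality holds if and only if $G$ is a balanced multicycle, $W$ or $K_5$.
\end{thm}

The proof is by induction. We delete an edge, or replace a vertex by a few edges between its neighbors, and show that the number of cycles drops by no more than $F$ does. We begin by comparing multicycles with each other.

\begin{lem}\label{bal}
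A multicycle with $p$ vertices and $q$ edges has at most $F(p,q)$ cycles. If $q\ge2p$, equality holds only when it is balanced.
\end{lem}

\begin{proof}
If $m_i\ge m_j+2$, decrease $m_i$ and increase $m_j$ by one. The number of cycles grows by $(m_i-m_j-1)(w-1)\ge0$, where $w$ is the product of the other multiplicities. Finitely many such moves lead to a balanced multicycle. If $q\ge2p$, then $w\ge2$ in the last move, so that move is a strict gain.
\end{proof}

Next we count paths. Fix a positive integer $t$, and put
$$\rho=\frac{t+1}t,\qquad g(d)=t\rho^{\,d-t}.$$
The convex function $g$ satisfies $g(t)=t$ and $g(t+1)=t+1$. Hence $g(d)\ge d$ for every integer $d$. For a graph $H$ with $h+1$ vertices and $m$ edges, put
$$T(H)=t^h\rho^{\,m-th}.$$
Adding an edge multiplies $T$ by $\rho$, and adding a new vertex of degree $d$ multiplies it by $g(d)$. As $g(1)\ge1$, we have $1\le T(K)\le T(H)$ whenever $K$ is a connected subgraph of a connected graph $H$.

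Define $\beta_1=1$ and $\beta_{j+1}=\rho\,(1+(\beta_j-1)/t)$. Then $\beta_2=\rho$ and
$$\beta_{j+1}-\beta_j=\frac1t\Big(\frac\rho t\Big)^{j-1}.$$
So $\beta_j\le1+(j-1)/t$ if $t\ge2$, and $\beta_j<2$ if $t\ge3$. For $t=2$ we have $\beta_3=15/8$ and $\beta_4=69/32$.

Let $P_H(x,z)$ be the number of paths from $x$ to $z$ in $H$, with $P_H(x,x)=1$.

\begin{lem}\label{paths}
Let $x$ be a vertex of a connected graph $H$. Then $P_H(x,z)\le T(H)$ for every vertex $z$. If $t\ge2$ and $z_1,\dots,z_j$ are distinct vertices, one of which may be $x$, then
\begin{equation}\label{set}
\sum_{i=1}^jP_H(x,z_i)\le\beta_jT(H),
\end{equation}
and, for all weights $w_1\ge\dots\ge w_j\ge0$,
\begin{equation}\label{weights}
\sum_{i=1}^jw_iP_H(x,z_i)\le\Big(w_1+\frac{w_2+\dots+w_j}t\Big)T(H).
\end{equation}
\end{lem}

\begin{proof}
Let $H$ have $h+1$ vertices and $m$ edges, and let $Z$ be a set of $j\ge0$ vertices. We claim that there are positive integers $d_1,\dots,d_h$ with sum $m$ such that $\sum_{z\in Z}P_H(x,z)$ is at most the sum $S_j(d_1,\dots,d_h)$ of the last $j$ terms of the sequence
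$$1,\quad d_1,\quad d_1d_2,\quad\dots,\quad d_1d_2\cdots d_h.$$

We use induction on $h$, the case $h=0$ being clear. Suppose $H-x$ has distinct components $K$ and $K'$. Detach from $x$ all edges going to $K'$, and attach them to one vertex $v$ of $K$ instead. This multiplies $P_H(x,z)$ by $P_H(x,v)\ge1$ for $z$ in $K'$, and does not change it for other $z$. Repeating this, we may assume that $H-x$ is connected.

Let $d_1$ be the degree of $x$. Apply the induction hypothesis to $H-x$, the set $Z\setminus\{x\}$, and a neighbor of $x$ having the most paths to that set in $H-x$. If $x\notin Z$, we get the bound $d_1S_j(d_2,\dots,d_h)$. If $x\in Z$, we get $1+d_1S_{j-1}(d_2,\dots,d_h)$. In either case this is at most $S_j(d_1,\dots,d_h)$, which proves the claim.

Since $S_1=d_1\cdots d_h\le g(d_1)\cdots g(d_h)=T(H)$, the first assertion follows. Now let $t\ge2$, and let $d\ge1$ be an integer. The inequality
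$$d+\beta\le\rho\,(1+(\beta-1)/t)\,g(d)$$
is linear in $\beta$. For $\beta=1,2$ it reads $d+\beta\le g(d+\beta)$, so it holds for $1\le\beta\le2$. If $t=2$ it holds for all $\beta\ge1$, because then $\rho g(d)/t\ge1$. Hence $d+\beta_{j-1}\le\beta_jg(d)$ for all $j\ge2$. By induction on $j$,
\begin{align*}
S_j(d_1,\dots,d_h)&=d_1\cdots d_h+S_{j-1}(d_1,\dots,d_{h-1})\\
&\le(d_h+\beta_{j-1})\prod_{i<h}g(d_i)\le\beta_j\prod_{i\le h}g(d_i).
\end{align*}
This proves \eqref{set}. To obtain \eqref{weights}, put $w_{j+1}=0$, multiply \eqref{set} for $z_1,\dots,z_i$ by $w_i-w_{i+1}$, use $\beta_i\le1+(i-1)/t$, and sum over $i$.
\end{proof}

We also need to know in which order a path meets two given vertices.

\begin{lem}\label{order}
Let $x,z,z'$ be vertices of a connected graph $H$, with $z\ne z'$. Among the paths starting at $x$, suppose that $a$ end at $z$ and contain $z'$, that $a'$ end at $z'$ and contain $z$, and that $b$ end at $z$ and avoid $z'$. Then $a+a'\le T(H)$. If $t\ge2$, then also
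$$\rho a+a'+b\le\rho\,T(H).$$
\end{lem}

\begin{proof}
If $x=z'$, then $a=P_H(x,z)$ and $a'=b=0$. If $x=z$, then $a=0$, $a'=P_H(x,z')$ and $b=P_H(x,x)$. If $z$ and $z'$ lie in different components of $H-x$, then $a=a'=0$ and $b=P_H(x,z)$. In these three cases Lemma \ref{paths} gives the result, as $\beta_2=\rho$.

Otherwise $z$ and $z'$ lie in one component $K$ of $H-x$, which is joined to $x$ by $d$ edges, say. Each of $a,a',b$ is the sum, over these edges $xu$, of the corresponding number for $u,z,z'$ in $K$. Since $d\,T(K)\le g(d)T(K)\le T(H)$, the result follows by induction on the number of vertices.
\end{proof}

A vertex $y$ has {\bf type} $(m_1,\dots,m_s)$, where $m_1\ge\dots\ge m_s\ge1$, if it has exactly $s$ distinct neighbors $x_1,\dots,x_s$ and is joined to $x_i$ by $m_i$ edges. The next lemma removes certain vertices with three neighbors.

\begin{lem}\label{three}
Let $t\ge2$. Let $y$ be a vertex of a graph $G$ with exactly three distinct neighbors $x_1,x_2,x_3$, such that $H=G-y$ is connected. Put $U=T(H)$. Let $A_i$ be the number of paths of $H$ that contain $x_i$ and join the other two neighbors of $y$.
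\begin{enumerate}
\item[(i)] If $y$ has type $(1,1,1)$, then some graph $G'$ obtained by adding two edges to $H$ satisfies
$$c(G)-c(G')=\min_iA_i\le U/2.$$
\item[(ii)] If $t=2$ and $y$ has type $(2,1,1)$, then some graph $G'$ obtained by adding three edges to $H$ satisfies
$$c(G)-c(G')<U-1.$$
\item[(iii)] If $y$ has type $(t,t,1)$, then some graph $G'$ obtained by adding $t+1$ edges to $H$ contains a triangle and satisfies
$$c(G)-c(G')\le(t-1)\Big(t+\frac2t\Big)U+\binom t2.$$
\end{enumerate}
\end{lem}

\begin{proof}
Let $B_i$ be the number of paths of $H-x_i$ joining the other two neighbors of $y$. If $y$ has type $(m_1,m_2,m_3)$, then
\begin{equation}\label{cG}
\begin{split}
c(G)=c(H)&+m_2m_3(A_1+B_1)+m_1m_3(A_2+B_2)\\
&+m_1m_2(A_3+B_3)+\sum_i\binom{m_i}2.
\end{split}
\end{equation}
Let $H_w$ be $H$ with one new edge $x_1x_3$, one new edge $x_2x_3$ and $w$ new edges $x_1x_2$. Sorting its cycles by the new edges they use, we get
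\begin{equation}\label{cH}
c(H_w)=c(H)+A_1+A_2+wA_3+(w+1)(B_1+B_2+B_3)+\binom{w+1}2.
\end{equation}
By Lemma \ref{order}, $A_i+A_j\le U$ whenever $i\ne j$.

(i) Choose $i$ with $A_i$ smallest, and join $x_i$ to each of the other two neighbors by a new edge. The resulting graph has $c(H)+B_i+\sum_{j\ne i}(A_j+B_j)=c(G)-A_i$ cycles.

(ii) Take $G'=H_1$. By \eqref{cG} and \eqref{cH}, $c(G)-c(G')=A_2+A_3-B_1$. If $B_1\ge2$, this is at most $U-2$. Every path counted by $A_2+A_3$ starts at $x_1$ and has a final segment counted by $B_1$. So if $B_1=0$, the difference is $0$, and $U\ge g(1)^2>1$.

If $B_1=1$, let $Q$ be the only path from $x_2$ to $x_3$ in $H-x_1$. No edge outside $Q$ has both ends on $Q$, so contracting $Q$ creates no loop, and $T(H/Q)\le U/g(1)=3U/4$. The paths counted by $A_2+A_3$ become distinct paths from $x_1$ to the contracted vertex. By Lemma \ref{paths}, the difference is at most $3U/4-1$.

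(iii) Take $G'=H_{t-1}$. By \eqref{cG} and \eqref{cH},
\begin{align*}
c(G)-c(G')-\binom t2&=(t-1)(A_1+A_2)+(t^2-t+1)A_3+t(t-1)B_3\\
&\le(t-1)\big[(\rho A_3+A_2+B_3)+(\rho A_3+A_1+B_3)\\
&\hspace{22mm}+(t-2)(A_3+B_3)\big].
\end{align*}
Indeed, the last expression exceeds the one before it by $(1-2/t)A_3$. By Lemmas \ref{order} and \ref{paths}, the square bracket is at most $(2\rho+t-2)U=(t+2/t)U$.
\end{proof}

The last lemma is proved in Section 5, using only Lemma \ref{order}.

\begin{lem}\label{four}
Let $G$ be a connected $4$-regular graph with $p$ vertices and no multiple edges, other than $K_5$ and the octahedron. Then $G$ has an edge $e$ with
$$c(G)-c(G/e)\le2^{p-2}-1.$$
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
Call the balanced multicycles, $W$ and $K_5$ \emph{listed}. We have seen that they attain the bound. Suppose that some connected graph $G$ with $p\ge3$ and $q\ge2p$ is not listed and has $c(G)\ge F(p,q)$. Choose $G$ with $q$ minimum, and then with $c(G)$ maximum.

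If $G'$ is connected, with $p'\ge3$ vertices and $q'$ edges, where $2p'\le q'<q$, then
\begin{equation}\label{min}
c(G)-c(G')\ge F(p,q)-F(p',q'),\quad\text{with equality only if $G'$ is listed.}
\end{equation}

By Lemma \ref{bal}, $G$ is not a multicycle. A graph on three vertices with multiplicities $m_1,m_2,m_3\ge0$ has
\begin{equation}\label{p3}
\binom{q-1}2+(m_1-1)(m_2-1)(m_3-1)
\end{equation}
cycles. If exactly one multiplicity is zero, this is less than $F(3,q)$. Hence $p\ge4$.

\medskip\noindent
\emph{Step 1. $G$ has no cutvertex.}

Inserting a new multiplicity $1$ into a multicycle does not change its number of cycles. So $F(p-1,q-1)<F(p,q)$ by Lemma \ref{bal}. Contracting a bridge does not change the number of cycles either, so by \eqref{min} there is no bridge.

Suppose that edges $vu_1$ and $vu_2$ lie in different blocks. Replace the edge $vu_1$ by an edge $u_2u_1$. The graph stays connected. The second block has at least two paths from $v$ to $u_2$, so each cycle through the old edge gives at least two cycles through the new one. Thus the number of cycles increases, contrary to the choice of $G$.

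\medskip
If $q=2p$, put $t=2$ and $r=0$. Otherwise write $q=tp+r$ with $1\le r\le p$, so that $t\ge2$. Formula \eqref{F} remains valid for $r=p$. We use this $t$ in Lemmas \ref{paths} and \ref{three}, and put $\Pi=t^{p-r}(t+1)^r$. For a vertex $y$ of degree $d$, the graph $G-y$ is connected and
\begin{equation}\label{U}
T(G-y)=\frac{\Pi}{t^2\rho^{\,d-2t}}.
\end{equation}
Whenever a vertex $y$ is under discussion, we write $H=G-y$ and $U=T(H)$.

\medskip\noindent
\emph{Step 2. If $q>2p$, then every vertex $y$ of degree $d\ge2t+1$ has type $(t,t,1)$, or else $t=2$ and $y$ has type $(1,1,1,1,1)$.}

Let $y$ have type $(m_1,\dots,m_s)$, where $s\ge2$ by Step 1. Let $e$ be an edge $yx_1$, and let $c_e$ be the number of cycles through $e$. By \eqref{min} for $G-e$, and by \eqref{U},
\begin{equation}\label{low}
c_e\ge t+\frac\Pi{t+1}=t+g(d-t-1)U\ge t+(d-t-1)U.
\end{equation}
On the other hand, \eqref{weights} gives
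\begin{equation}\label{up}
c_e=m_1-1+\sum_{i\ge2}m_iP_H(x_1,x_i)\le m_1-1+BU,
\end{equation}
where $B=m_2+(d-m_1-m_2)/t$.

Suppose $m_1\ge t+1$. We have $B\le d-m_1$, strictly if $s\ge3$. Since $U\ge1$, the right side of \eqref{up} is at most the right side of \eqref{low}. So equality holds throughout, $s=2$, and $G-e$ is listed. As $y$ has only two neighbors, $G-e$ is a multicycle. But $e$ is parallel to another edge, so $G$ is a multicycle, a contradiction.

Hence $m_1\le t$, and \eqref{low} and \eqref{up} force $B>d-t-1$. Also
$$B\le m_2(1-2/t)+d/t.$$
If $d\ge2t+2$, this is at most $t-2+d/t\le d-t-1$. So $d=2t+1$ and $B>t$. If $m_2=t$, the type is $(t,t,1)$. If $m_2\le t-1$, then $B\le t-1+3/t$, so $t=2$ and $m_2=1$. It remains to exclude the type $(2,1,1,1)$. For that type \eqref{set} gives $c_e\le1+\frac{15}8U$, contradicting \eqref{low}.

\medskip\noindent
\emph{Step 3. We have $t=2$ and $r\le p-2$. If $q>2p$ and some vertex has type $(2,2,1)$, then $p=4$ or $(p,q)=(5,12)$.}

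We may assume $q>2p$. The average degree exceeds $2t$, so by Step 2 the maximum degree is $2t+1$. Thus $r\le p/2\le p-2$.

Suppose $y$ has type $(t,t,1)$. Such a vertex exists if $t\ge3$. By \eqref{U}, $\Pi=t(t+1)U$, so
$$F(p,q)-F(p-1,q-t)=\Pi-\frac\Pi t+\binom t2=(t-1)(t+1)U+\binom t2.$$
Comparing \eqref{min} with Lemma \ref{three}(iii), we see that $t=2$ and that the graph $G'$ of that lemma is listed. It contains a triangle, and it has $p-1$ vertices and $q-2>2(p-1)$ edges. So it is a multicycle on three vertices or it is $W$, as required.

\medskip
From now on $\Pi=2^p(3/2)^r\ge16$ and $F(p,q)=\Pi+p+2r$. By \eqref{U}, $T(G-y)$ equals $3\Pi/8$, $\Pi/4$ or $\Pi/6$ when $y$ has degree $3$, $4$ or $5$, respectively. Since $q-1=2(p-1)+(r+1)$ and $r+1\le p-1$,
\begin{equation}\label{gap}
F(p,q)-F(p-1,q-1)=\Pi/4-1.
\end{equation}

\medskip\noindent
\emph{Step 4. Every vertex $y$ of degree at most $4$ has type $(1,1,1,1)$.}

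For each other type we give a connected graph $G'$ with $p-1$ vertices and $q-1$ edges, and apply \eqref{min} and \eqref{gap}.

If $y$ has type $(m,1)$, add $m$ edges $x_1x_2$ to $H$. Then $c(G')=c(G)$, a contradiction.

If $y$ has type $(2,2)$, add three edges $x_1x_2$ to $H$. Then
$$c(G)-c(G')=P_H(x_1,x_2)-1\le\Pi/4-1,$$
so $G'$ is listed. Having three parallel edges, it is a balanced multicycle. Its multiplicities are at most $3$, because $q-1\le3(p-1)$. So $H$ has no edge $x_1x_2$ and $G$ is a multicycle, a contradiction.

If $y$ has type $(2,1,1)$, Lemma \ref{three}(ii) gives $c(G)-c(G')<\Pi/4-1$, a contradiction.

If $y$ has type $(1,1,1)$, Lemma \ref{three}(i) gives $c(G)-c(G')=\min A_i\le3\Pi/16$. This is less than $\Pi/4-1$ unless $\Pi=16$. In that case $H$ has three vertices and five edges, and $\min A_i$ is the product of its two smallest multiplicities. This product is at most $2<\Pi/4-1$, so we again have a contradiction.

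\medskip\noindent
\emph{Step 5. We have $q=2p$.}

Suppose $q>2p$. By Steps 2 and 4, the only possible types are $(2,2,1)$, $(1,1,1,1)$ and $(1,1,1,1,1)$. If $p=4$, all vertices have type $(2,2,1)$, and so $G=W$, which is listed. If $(p,q)=(5,12)$, four vertices have type $(2,2,1)$ and one has type $(1,1,1,1)$. Then $G$ is a wheel with four spokes and a doubled rim, and
$$c(G)=4+16+4(2+4+8)=76<81=F(5,12).$$
By Step 3, therefore, $G$ has no multiple edges. All its degrees are $4$ or $5$.

Let $y$ have degree $5$. It has a neighbor $x$ such that $H-x$ is connected. This is clear if $H$ has no cutvertex. Otherwise take an endblock of $H$. By Step 1, $y$ has a neighbor in that block other than its cutvertex, and this neighbor will do.

Put $e=xy$. If $x$ has degree $5$, apply \eqref{set} in $H-x$, starting from each of the four neighbors of $x$ in $H$. This gives
$$c_e\le4\beta_4T(H-x)=\frac{4\beta_4}{g(4)}\,U=\frac{23}{12}\,U,$$
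contradicting \eqref{low}.

So $x$ has degree $4$, and it has type $(1,1,1)$ in $G-e$. Apply Lemma \ref{three}(i) to $G-e$ and $x$. The resulting graph is connected, with $p-1$ vertices and $q-2$ edges, so
$$c(G-e)\le F(p-1,q-2)+\frac12T(G-x)=\frac\Pi2+p-1+2r+\frac\Pi8.$$
By \eqref{set}, $c_e\le\beta_4U=23\Pi/64$. Hence
$$c(G)\le\frac{63}{64}\,\Pi+p-1+2r<F(p,q),$$
a contradiction.

\medskip
By Steps 4 and 5, $G$ is $4$-regular and has no multiple edges. It is not $K_5$, which is listed. Nor is it the octahedron, which has $8+15+24+16=63<F(6,12)$ cycles. So $p\ge6$, and Lemma \ref{four}, together with \eqref{min} and \eqref{gap}, gives an edge $e$ such that $G/e$ is listed. This graph has $p-1\ge5$ vertices and $2(p-1)+1$ edges, so it is a multicycle with three parallel edges. But contracting one edge of a graph without multiple edges creates multiplicities at most $2$. This contradiction completes the proof.
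\end{proof}

The condition $q\ge2p$ cannot be relaxed. Let $p\ge4$ and $p+2\le q<2p$, and take a balanced multicycle with three consecutive multiplicities $2,1,2$. Replace that segment by $K_4$ minus an edge, attached at its two vertices of degree $2$. There are still four paths across the segment, but there are now three cycles inside it instead of two. The new graph has $F(p,q)+1$ cycles.

\section{Applications to graphs with a given number of edges}

We first remove the logarithmic term from \cite[Theorem 4]{AACST}.

\begin{cor}
A connected graph with $p\ge4$ vertices and $q>2p$ edges has fewer than $2^{q-p}$ cycles.
\end{cor}

\begin{proof}
We have $F(p,2p+1)=3\cdot2^{p-1}+p+2<2^{p+1}$. Increasing $q$ by one multiplies the first term of \eqref{F} by at most $3/2$, and adds $t\le p\binom t2$ to the rest. So it at most doubles $F$.
\end{proof}

Next we let the number of vertices vary, and prove the conjecture of Arman and Tsaturian.

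\begin{thm}\label{edges}
For $q\ge9$, the maximum number of cycles in a graph with $q$ edges is $F(\lfloor(q+1)/3\rfloor,q)$.
\end{thm}

\begin{proof}
Write $N(q)$ for this number, which a balanced multicycle attains. Let $G$ have $q$ edges. Identifying one vertex from each component, we may assume that $G$ is connected. Let it have $p$ vertices.

Suppose first that $3\le p\le q/2$. By Theorem \ref{main}, the maximum over this whole range of $p$ is attained by a balanced multicycle. Every multicycle with $q$ edges and all multiplicities at least $2$ is in this range. Consider the following changes to the list of multiplicities, where $w$ is the product of those left unchanged.
\begin{itemize}
\item Replacing $m\ge5$ by $2,m-2$ gains $w(m-4)-2(m-2)>0$ cycles, as $w\ge16$.
\item Replacing $4,4$ by $3,3,2$ gains $2w-5>0$ cycles, as $w\ge3$.
\item Replacing $2,2$ by $4$ gains four cycles. Here $p\ge4$, as $q\ge9$.
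\end{itemize}
So in an optimal balanced multicycle all multiplicities are $3$, except possibly for a single $2$ or a single $4$. It therefore has $\lfloor(q+1)/3\rfloor$ vertices.

If $p=2$, then $c(G)=\binom{q-1}2+q-1$. By \eqref{p3}, this is at most $F(3,q)\le N(q)$ for $q\ge9$.

Finally, if $q<2p$, then $c(G)\le\frac{15}{16}2^{\lceil q/2\rceil}$ by \eqref{AT}. For $q=9,\dots,14$ this bound is $30,30,60,60,120,120$, while $N(q)$ is $36,48,64,93,123,175$. For $q=15,\dots,20$ the bound is $240,240,480,480,960,960$, while the first term of $N(q)$ in \eqref{F} is already $243,324,486,729,972,1458$. Increasing $q$ by $6$ multiplies the bound by $8$ and that term by $9$. Hence $c(G)<N(q)$.
\end{proof}

\section{Cycle codes of $4$-regular graphs}

It remains to supply the reduction for $4$-regular graphs without multiple edges. Here we use Lemma \ref{order} with $t=1$. Then $T(K)=2^{|E(K)|-|V(K)|+1}$ is the number of words in the cycle code of a connected graph $K$.

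\begin{proof}[Proof of Lemma \ref{four}]
We first show that some vertex lies in at most three triangles. Suppose not.

Suppose that adjacent vertices $x,y$ have three common neighbors. These do not form a triangle, since $G\ne K_5$. If one of them is adjacent to neither of the other two, it lies in at most two triangles. Otherwise they induce a path $u_1u_2u_3$. The fourth neighbor of $u_1$ is then adjacent to none of $x,y,u_2$, so $u_1$ lies in only three triangles.

Thus every edge lies in at most two triangles, and so every neighborhood induces a $4$-cycle. Let $x_1x_2x_3x_4$ be this cycle for a vertex $y$, and let $u$ be the neighbor of $x_1$ other than $y,x_2,x_4$. The neighborhood of $x_1$ shows that $u$ is adjacent to $x_2$ and $x_4$. The neighborhood of $x_2$ then shows that $u$ is adjacent to $x_3$. So $G$ is the octahedron, which was excluded.

\medskip
Now let $y$ lie in at most three triangles. Let $N$ be its set of neighbors, and put $H=G-y$. For $x\in N$, let $\tau_x$ be the number of neighbors of $x$ in $N$, so that $\sum_x\tau_x\le6$. Let $R_x$ be the number of cycles of $G$ having $xy$ as a chord. All other cycles of $G$ give distinct cycles of $G/xy$. It therefore suffices to find $x$ with $R_x<2^{p-2}$.

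For distinct $x,z,z'\in N$, let $L(x;z,z')$ be the number of paths of $H$ that start at $x$, contain both $z$ and $z'$, and end at one of them. The sum $\sum_xR_x$ counts the paths of $H$ with both ends in $N$ and a marked interior vertex in $N$. Traversing each such path in both directions gives
\begin{equation}\label{R}
2\sum_{x\in N}R_x=\sum_{x\in N}\ \sum_{\{z,z'\}\subset N\setminus\{x\}}L(x;z,z').
\end{equation}
We sort the paths counted by $L(x;z,z')$ by their second vertex $u$.

Suppose $u\in N$. The rest of the path lies in a component $K$ of $H-x$ containing $z$ and $z'$. The graph $H-x$ has $p-2$ vertices, $2p-7$ edges and minimum degree at least $2$. So every other component has at least as many edges as vertices, and $T(K)\le2^{p-4}$. By Lemma \ref{order}, at most $2^{p-4}$ of the paths have second vertex $u$.

Suppose $u\notin N$. There are three choices for the third vertex. From there on, the path lies in a component $K$ of $H-x-u$ containing $z$ and $z'$. The graph $H-x-u$ has $p-3$ vertices, $2p-10$ edges and no isolated vertex. Its vertices of degree $1$ are adjacent in $G$ to all of $y,x,u$, and so belong to $N$. A component other than $K$ contains at most one vertex of $N$, so it is not a tree. Hence $T(K)\le2^{p-6}$. By Lemma \ref{order}, at most $3\cdot2^{p-6}$ of the paths have second vertex $u$.

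Altogether,
$$L(x;z,z')\le\tau_x2^{p-4}+(3-\tau_x)\cdot3\cdot2^{p-6}=(9+\tau_x)2^{p-6}.$$
By \eqref{R},
$$\sum_{x\in N}R_x\le\frac32\,(36+6)\,2^{p-6}=63\cdot2^{p-6}<2^p.$$
So one of the four numbers $R_x$ is less than $2^{p-2}$.
\end{proof}

Theorem \ref{main} now gives the sharp bound for $4$-regular graphs. It also gives a bound for all Eulerian graphs, that is, connected graphs with all degrees even.

\begin{cor}
A $4$-regular graph with $p$ vertices has at most $2^p+p$ cycles. An Eulerian graph with $p\ge2$ vertices and $q$ edges has at most $2^{q-p}+q-p$ cycles.
\end{cor}

\begin{proof}
For a connected $4$-regular graph use Theorem \ref{main} if $p\ge3$, and note that four parallel edges form $2^2+2$ cycles. For a disconnected one, sum over the components.

By \cite[Theorem 6]{AACST}, an Eulerian graph with more than $2^{q-p}$ cycles is a subdivision of a $4$-regular graph that is the union of two Hamiltonian cycles. That graph has $q-p$ vertices and the same number of cycles, so the first assertion applies.
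\end{proof}

\section{Conclusion and open problems}

The function $M_g(n,k)$ is now known exactly for $n/2+1\le k\le n-2$, together with all graphs attaining it. Theorem \ref{main} does not cover $q<2p$. In particular, it does not address the question of Entringer and Slater for cubic graphs. The construction at the end of Section 3 shows that the extremal graphs change as soon as $q$ drops below $2p$, for every $p\ge4$.

\begin{op}
What is the maximum number of cycles in a connected graph with $p$ vertices and $2p-1$ edges?
\end{op}

In a multicycle every vertex has only two distinct neighbors. In the range of Theorem \ref{main}, the only other extremal graphs are $W$ and $K_5$.

\begin{op}
Fix an integer $t\ge3$. What is the exponential growth rate, in $p$, of the maximum number of cycles in a $3$-connected graph with $p$ vertices and $tp$ edges?
\end{op}

\end{document}
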